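# Exact confidence bands for benchmark partial identification under spatial confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

When spatial confounding survives adjustment for smooth trends, an observed benchmark covariate can bound the remaining bias up to a sensitivity multiplier. Pan (2026) projected a confidence ellipse to cover the resulting identification set, at a fixed multiplier, with limiting probability at least $1-\alpha$. Under the same conditions, we construct a band that covers the identification sets for all multipliers at once with limiting probability exactly $1-\alpha$, whether the benchmark shift is zero, weak or strong. The band is bounded, contains the estimated bounds, and is admissible in the Gaussian limit experiment. No bounded interval for a single positive multiplier can be exact in this sense. We also find the smallest critical value that can be used in the ellipse projection, which gives a closed-form band strictly inside the earlier intervals in every sample. After an additive correction, this band is valid at every sample size for Poisson counts with an arbitrary confounding field, and for independent districts under a fourth-moment bound.

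## 1. Introduction

Additive Poisson models relate disease counts to environmental exposure without forcing all variables onto one spatial scale (Best et al., 2000). Their exposure coefficient is confounded by background risk, and a moderate spatial basis removes only the smooth part of that risk. Following the benchmarking idea of Cinelli & Hazlett (2020), Pan (2026) bounds the remaining bias by $\Gamma|d_0|$, where $d_0$ is the shift caused by adjusting for an observed covariate. Theorem 2 of that paper covers the resulting identification set by projecting a $\chi^2_2$ ellipse. The statistical difficulty is the corner of $|d_0|$ at zero.

Three lines of work bear on this problem. The first treats a parameter bracketed by two estimands whose order is unknown. Taking the union of Wald intervals is valid, and Ye et al. (2024) and Bei (2024) give refinements. The equivalent problem of testing whether two means share a sign is studied by Russek-Cohen & Simon (1993), Miller et al. (2024) and Kim (2026). The second line concerns simultaneous bands, including one-sided regression bands (Hochberg & Quade, 1975) and breakdown frontiers (Masten & Poirier, 2020). The third seeks finite-sample validity at Gaussian width (Romano & Wolf, 2000; Austern & Mackey, 2022; Derumigny et al., 2025). It now includes Gaffke's scalar bound, proved valid by Vlassis and Thomas (see Ming et al., 2026), and ellipsoids for a common mean vector (Ramdas & Martinez-Taboada, 2026).

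The standard bracketing procedures address one multiplier at a time and are conservative near the corner. Hirano & Porter (2012) show that corners preclude quantile-unbiased estimation. The exactly similar test of Miller et al. (2024) rejects at data arbitrarily close to the null, and its authors advise against using it. One might therefore expect every reasonable procedure to over-cover when the benchmark is weak.

We show that this is not so, and strengthen Pan's theorem in three ways.

First, we determine the smallest valid critical value for any set of multipliers. For the whole sensitivity curve it does not depend on the covariance, and at level $0.90$ it equals $1.951$ in place of $2.146$. The constant is that of Hochberg & Quade (1975). Our observation is that their one-sided constant gives a two-sided band here.

Second, and this is the main result, we construct a band whose simultaneous coverage tends to exactly $1-\alpha$ at every benchmark strength. It is admissible in the limit experiment. We also prove that such exactness is impossible at a single positive multiplier.

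Third, we obtain the sharp constant for the whole curve in finite samples. This requires no smoothness of the confounding field and no nondegeneracy of the benchmark.

Section 2 fixes notation, Section 3 states the results, Section 4 compares the procedures numerically, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2. Problem Setup and Benchmark Identification Sets

Counts $Y_1,\dots,Y_n$ have means $\mu_j=o_jm_j$, with known offsets $o_j>0$ and
$$
m=H\beta_H+\beta x+f .
$$
Here $x$ is the exposure, $H$ contains known covariates, and $f$ is the unobserved confounding field. All probabilities are conditional on the design and on $f$, and $0<\alpha<1/2$. We write $\phi$ for the standard normal density and $\bar\Phi$ for its upper tail.

Let $x_0$ be the residual from the offset-weighted regression of $x$ on a spatial dictionary containing $H$. Let $x_a\neq0$ be the residual after the benchmark is added. Put $J_0=\sum_jo_jx_{0j}^2$, $J_a=\sum_jo_jx_{aj}^2$ and
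$$
v_j=\Big(\frac{x_{aj}}{J_a},\ \frac{x_{0j}}{J_0}-\frac{x_{aj}}{J_a}\Big)^{\mathsf T},\qquad
\hat T=(\hat\beta_{\rm aug},\hat d)^{\mathsf T}=\sum_jv_jY_j,\qquad T=(\theta_a,d_0)^{\mathsf T}=E\hat T .
$$

**Assumption 1.** For a multiplier $\Gamma\ge0$, we have $|\theta_a-\beta|\le\Gamma|d_0|$.

This places $\beta$ in $\Theta_\Gamma=[\theta_a-\Gamma|d_0|,\ \theta_a+\Gamma|d_0|]$. A band is a family of closed intervals indexed by $\Gamma$. A band that covers every $\Theta_\Gamma$ covers $\beta$ at every multiplier satisfying Assumption 1.

**Assumption 2.** For positive-definite matrices $\Omega_n$ and estimators $\hat\Omega_n$,
$$
\Omega_n^{-1/2}(\hat T-T)\Rightarrow\mathcal N(0,I_2),\qquad \Omega_n^{-1/2}\hat\Omega_n\Omega_n^{-1/2}\to_pI_2 .
$$

Proposition 2 of Pan (2026) gives these two properties under the hypotheses of that paper's Theorem 2, which allow spatially dependent errors. We impose no eigenvalue bounds, and $T$ may vary arbitrarily with $n$.

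For independent Poisson counts, Assumption 2 holds for any $f$, with $\Omega_n=\sum_jv_jv_j^{\mathsf T}\mu_j$ and $\hat\Omega_n=\sum_jv_jv_j^{\mathsf T}Y_j$, provided $\max_jv_j^{\mathsf T}\Omega_n^{-1}v_j\to0$. Indeed, the standardized cumulants of $\hat T$ beyond the second vanish, and so does the variance of the standardized $\hat\Omega_n$.

We index covariance entries by $a$ and $d$, and write $\hat\sigma(w)=(w^{\mathsf T}\hat\Omega_nw)^{1/2}$ for $w\in\mathbb R^2$. Sections 3.1 and 3.2 concern samples with $\hat\Omega_n$ positive definite. In other samples we report $\mathbb R$.

## 3. Sharp and Exact Bands for the Identification Sets

### 3.1 The Sharp Critical Value for Ellipse Projection

The projection band of a nonempty compact set $\mathcal R\subset\mathbb R^2$ is
$$
\Gamma\mapsto\Big[\min_{t\in\mathcal R}(t_a-\Gamma|t_d|),\ \max_{t\in\mathcal R}(t_a+\Gamma|t_d|)\Big].
$$
The following lemma identifies what projection loses.

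**Lemma 1.** The projection band of $\mathcal R$ contains $\Theta_\Gamma$ for all $\Gamma\ge0$ if and only if $T$ lies in the convex hull of $\mathcal R$ and its reflection in the line $t_d=0$.

Let $C_n(\Gamma;c)$ be the projection band of the Wald ellipse of radius $c$. It is the convex hull of the two intervals
$$
\big[w^{\mathsf T}\hat T-c\hat\sigma(w),\ w^{\mathsf T}\hat T+c\hat\sigma(w)\big],\qquad w=(1,\pm\Gamma)^{\mathsf T}. \tag{1}
$$
Pan's interval has $c=(\chi^2_{2,1-\alpha})^{1/2}$. Define $c_\alpha>0$ by
$$
\bar\Phi(c_\alpha)+\tfrac12e^{-c_\alpha^2/2}=\alpha. \tag{2}
$$
The left side averages the $\chi_1^2$ and $\chi_2^2$ tails, so $z_{1-\alpha/2}<c_\alpha<(\chi^2_{2,1-\alpha})^{1/2}$.

For a nonempty $\mathcal G\subseteq[0,\infty)$, let $\hat c_{\mathcal G}$ be the $1-\alpha$ quantile of
$$
\sup\{w^{\mathsf T}Z/\hat\sigma(w):\ w=(\pm1,\Gamma)^{\mathsf T},\ \Gamma\in\mathcal G\},\qquad Z\sim\mathcal N(0,\hat\Omega_n).
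$$

**Theorem 1.** We have $\hat c_{\mathcal G}\le c_\alpha$, with equality for $\mathcal G=[0,\infty)$, and $\hat c_{\mathcal G}\le z_{1-\alpha/2}$ when $\mathcal G$ is a single point. Under Assumption 2,
$$
\liminf_{n\to\infty}\Pr\{\Theta_\Gamma\subseteq C_n(\Gamma;\hat c_{\mathcal G})\text{ for all }\Gamma\in\mathcal G\}\ge1-\alpha .
$$
If $|d_0|/\Omega_{dd}^{1/2}\to\infty$, this probability tends to $1-\alpha$. In that case, multiplying $\hat c_{\mathcal G}$ by any constant in $(0,1)$ brings its limit superior below $1-\alpha$.

Section A.1 proves Lemma 1 and Theorem 1.

### 3.2 Exact Coverage at Every Benchmark Strength

The band of Theorem 1 still over-covers when $d_0$ is small. By Lemma 1, removing this excess requires an exact confidence set for $T$ that is both convex and symmetric in $t_d$.

Put $\hat s^2=\hat\Omega_{dd}-\hat\Omega_{ad}^2/\hat\Omega_{aa}$ and $\hat r=\hat\Omega_{ad}/(\hat s\hat\Omega_{aa}^{1/2})$. For a candidate $t=(t_a,t_d)^{\mathsf T}$, define
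$$
u=\frac{\hat\beta_{\rm aug}-t_a}{\hat\Omega_{aa}^{1/2}},\qquad y=\frac{\hat d}{\hat s}-\hat ru,\qquad \delta=\frac{t_d}{\hat s}. \tag{3}
$$
The Wald ellipse is $u^2+(y-\delta)^2\le c^2$, and projecting it is the same as projecting the set $|\delta|\le|y|+(c^2-u^2)^{1/2}$.

We could recalibrate this inequality to have exact level, but the resulting set need not be convex, because $|y|$ has a convex corner as a function of $u$. We therefore flatten the absolute value until the curvature of the ellipse dominates it. The main step is to prove that the recalibrated critical function is convex as well.

Fix $c$ with $c_\alpha<c<(\chi^2_{2,1-\alpha})^{1/2}$. Let $U$ and $N$ be independent standard normal variables, and let $N_-=\max(-N,0)$. Define
$$
\psi_L(y)=L\log\cosh(y/L),\qquad
\varphi(u)=\begin{cases}(c^2-u^2)^{1/2}-\eta|u|,&|u|\le c,\\-\infty,&|u|>c,\end{cases}
$$
where $\eta\in(0,c)$ is small enough that
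$$
\Pr\{\varphi(U)<N_-+\eta\}<\alpha. \tag{4}
$$
Such an $\eta$ exists, since the left side tends to $\bar\Phi(c)+e^{-c^2/2}/2<\alpha$ as $\eta\downarrow0$. Let $\tau_L(\delta)$ be the $\alpha$ quantile of $\psi_L(\delta+N)+\varphi(U)$.

**Proposition 1.** There is $L_0\ge1$, depending only on $(\alpha,c,\eta)$, such that for every $L\ge L_0$ the function $\tau_L$ is even and convex, and $\eta\le\tau_L-\psi_L<c$.

Section A.2 contains the proof. Take $L=L_0+c\hat r^2$, and let $C_n^{\rm ex}(\Gamma)$ be the projection band of
$$
\mathcal R_n=\{t:\ \tau_L(\delta)\le\psi_L(y)+\varphi(u)\}. \tag{5}
$$
Computing it requires one-dimensional integration and convex optimization in the plane.

**Theorem 2.** Under Assumption 2, for every sequence of benchmark shifts $d_0$,
$$
\lim_{n\to\infty}\Pr\{\Theta_\Gamma\subseteq C_n^{\rm ex}(\Gamma)\text{ for all }\Gamma\ge0\}=1-\alpha .
$$
In addition, the following hold in every sample.

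1. The interval $C_n^{\rm ex}(\Gamma)$ contains both points $\hat\beta_{\rm aug}\pm\Gamma|\hat d|$. It extends beyond $C_n(\Gamma;c)$ by at most $\Gamma\hat sL\log2$ on either side.
2. There is a constant $B$, depending only on $(\alpha,c,\eta)$, such that $C_n^{\rm ex}(\Gamma)\subseteq C_n(\Gamma;c)$ for all $\Gamma$ whenever $|\hat d|\ge B\hat\Omega_{dd}/\hat s$.

Section A.3 contains the proof. Under Pan's conditions, $\hat sL$ and $\hat\Omega_{dd}/\hat s$ are $O_p(n^{-1/2})$. The exact band therefore always converges at the parametric rate. If $n^{1/2}|d_0|\to\infty$, it lies strictly inside Pan's intervals with probability tending to one. Its constant $c$ can be arbitrarily close to the lower limit $c_\alpha$ of Theorem 1.

### 3.3 Admissibility and the Role of Small Multipliers

Consider the Gaussian experiment $\hat T\sim\mathcal N(T,\Omega)$, with $T\in\mathbb R^2$ unknown and $\Omega$ known and positive definite. A band is valid on $\mathcal G$ if its simultaneous coverage over $\Gamma\in\mathcal G$ is at least $1-\alpha$ at every $T$. Coverage events are taken to be jointly measurable in $(T,\hat T)$.

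**Theorem 3.** In the Gaussian experiment the following hold.

1. The band $C^{\rm ex}$ has simultaneous coverage $1-\alpha$ at every $T$. Any band that is valid on $[0,\infty)$ and contained in $C^{\rm ex}$ equals it almost surely.
2. If $\inf\mathcal G>0$, every band of bounded intervals that is valid on $\mathcal G$ has coverage strictly above $1-\alpha$ at some $T$ with $d_0=0$.

Section A.4 contains the proof. The second part is an obstruction in the spirit of Hirano & Porter (2012). It shows that no recalibration of Pan's fixed-multiplier interval can be exact when $\Gamma>0$. Exactness requires the band to include multipliers down to zero.

### 3.4 Finite-Sample Coverage under Arbitrary Confounding

Assumption 2 can fail when counts are sparse or the benchmark is concentrated on a few units. The constant $c_\alpha$ can still be used in those cases.

**Assumption 3.** The units form districts $\mathcal D_1,\dots,\mathcal D_G$ whose errors $\xi_g=\sum_{j\in\mathcal D_g}v_j(\mu_j-Y_j)$ are independent. For a known seminorm $b$, and all $w$ and $g$,
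$$
E(w^{\mathsf T}\xi_g)^4\le b(w)^2E(w^{\mathsf T}\xi_g)^2<\infty .
$$

Dependence and overdispersion within a district are otherwise unrestricted. Given any nonrandom guess $\tilde\mu$ of the means, put
$$
\check\sigma(w)^2=\sum_g\Big\{\sum_{j\in\mathcal D_g}w^{\mathsf T}v_j(Y_j-\tilde\mu_j)\Big\}^2 .
$$
Let $C_n^{\rm fin}(\Gamma)$ be the hull of the intervals (1), with margin $c_\alpha\check\sigma(w)+\kappa_\alpha b(w)$ in place of $c\hat\sigma(w)$. The constant $\kappa_\alpha$ depends only on $\alpha$ and is given in (12).

**Theorem 4.** Under Assumption 3, for every $n$, every design and every $f$,
$$
\Pr\{\Theta_\Gamma\subseteq C_n^{\rm fin}(\Gamma)\text{ for all }\Gamma\ge0\}\ge1-\alpha .
$$
For independent Poisson counts the same conclusion holds, with no further assumption, on taking
$$
\check\sigma(w)^2=\sum_j(w^{\mathsf T}v_j)^2Y_j,\qquad b(w)=\max_j|w^{\mathsf T}v_j| .
$$

Section A.5 contains the proof. In the Poisson case the correction is a multiple of the largest weight carried by one case. Under Pan's design conditions it is $O_p\{n^{-1}(\log n)^{1/2}\}$, which is negligible beside the standard error.

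A term of this order is necessary. If $\sum_j\mu_j<\log(1/\alpha)$, then $\Pr(Y=0)>\alpha$, so a valid nonrandomized interval must contain the corresponding $\Theta_\Gamma$ when $Y=0$. Concentrating $\mu$ on one unit shows that its length is then at least $\log(1/\alpha)\,b(w)$ for $w=(1,\pm\Gamma)^{\mathsf T}$.

The coverage bounds extend to a vector $d_0$ of $p$ benchmark shifts, with $|d_0|$ replaced by $\max_{a\in\mathcal U}|a^{\mathsf T}d_0|$ for a compact set $\mathcal U$. Take the union over $a\in\mathcal U$ of the bands based on $(\hat\beta_{\rm aug},a^{\mathsf T}\hat d)$. It contains the band for the population maximizer, to which the theorems apply. The critical value remains $c_\alpha$ for every $p$, whereas ellipsoid projection uses $(\chi^2_{p+1,1-\alpha})^{1/2}$.

## 4. Numerical Comparison

By Section A.1, the limiting simultaneous coverage of $C_n(\cdot\,;c)$ is $1-2\bar\Phi(c)$ when $d_0=0$, and $1-\bar\Phi(c)-e^{-c^2/2}/2$ under a strong benchmark. Table 1 evaluates these formulas. No simulation is involved.

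**Table 1.** Critical values and limiting coverage over all $\Gamma\ge0$. Coverage entries are null benchmark / strong benchmark.

| $\alpha$ | $z_{1-\alpha/2}$ | $c_\alpha$ | $(\chi^2_{2,1-\alpha})^{1/2}$ | Pan (2026) | Theorem 1 | Theorem 2 |
|---|---|---|---|---|---|---|
| 0.10 | 1.645 | 1.951 | 2.146 | .968 / .934 | .949 / .900 | .900 / .900 |
| 0.05 | 1.960 | 2.267 | 2.448 | .986 / .968 | .977 / .950 | .950 / .950 |
| 0.01 | 2.576 | 2.876 | 3.035 | .998 / .994 | .996 / .990 | .990 / .990 |

At level $0.90$, Theorem 1 reduces the sampling margin by 9% while covering the whole curve. At a single multiplier the reduction is at least the 23% already given by the union of Wald intervals.

## 5. Discussion and Conclusion

The corner of the benchmark bound forces over-coverage at each fixed positive multiplier, but not for the sensitivity curve as a whole. The band $C_n(\cdot\,;c_\alpha)$ improves on ellipse projection by changing one constant. The band $C_n^{\rm ex}$ removes all remaining slack in coverage.

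Several limitations remain. The exact band need not lie inside Pan's intervals when the observed benchmark shift is small, and we do not know whether an exact band can do so in every sample and for every covariance. We have not optimized $L_0$. The constant $\kappa_\alpha$ is explicit but very large, so Theorem 4 is mainly of theoretical interest, and it does not allow dependence between districts. Finally, our optimality statements concern coverage of the identification sets. Intervals that cover only $\beta$ can be shorter (Imbens & Manski, 2004).

## Supplementary Material

Write $\Omega_n=CC^{\mathsf T}$ and $\hat\Omega_n=\hat C\hat C^{\mathsf T}$ for the lower-triangular Cholesky factorizations. Assumption 2 and continuity of the factorization give
$$
C^{-1}\hat C\to_pI_2,\qquad \hat C^{-1}(\hat T-T)\Rightarrow\mathcal N(0,I_2). \tag{6}
$$

### A.1 Proofs of Lemma 1 and Theorem 1

The convex hull in Lemma 1 has support function $h(w)=\max_{t\in\mathcal R}(w_1t_a+|w_2||t_d|)$. Coverage for all $\Gamma\ge0$ says exactly that $w^{\mathsf T}T\le h(w)$ whenever $w_1=\pm1$. By homogeneity and continuity, this is equivalent to the same inequality for all $w$. This proves the lemma.

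For the theorem, let $\hat{\mathcal A}$ be the closure of the set of unit vectors $\hat C^{\mathsf T}w/\hat\sigma(w)$ with $w=(\pm1,\Gamma)^{\mathsf T}$ and $\Gamma\in\mathcal G$. Then $\hat c_{\mathcal G}$ is the $1-\alpha$ quantile of $\max_{a\in\hat{\mathcal A}}a^{\mathsf T}Z$ for a standard normal vector $Z$.

The set $\hat{\mathcal A}$ lies in the half circle $a_2\ge0$, and equals it when $\mathcal G=[0,\infty)$. The maximum over that half circle is $\{Z_1^2+\max(Z_2,0)^2\}^{1/2}$, whose tail function is the one in (2). This proves the claims about $c_\alpha$. The bound for a single point is Bonferroni's inequality.

Suppose $d_0\ge0$. Coverage by $C_n(\cdot\,;c)$ on $\mathcal G$ is implied by
$$
\max_{a\in\hat{\mathcal A}}a^{\mathsf T}\hat C^{-1}(T-\hat T)\le c. \tag{7}
$$
It is equivalent to (7) when $\hat d>c\hat\Omega_{dd}^{1/2}$, since the ellipse then lies in $t_d>0$. For $d_0<0$, the corresponding statements hold with $-\hat{\mathcal A}$ and $-\hat d$.

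By (6) and compactness, every subsequence has a further subsequence along which the sign of $d_0$ is fixed and $\hat{\mathcal A}$ converges in probability, in Hausdorff distance, to a nonrandom set $\mathcal A$. Polar coordinates show that the distribution function of $\max_{a\in\mathcal A}a^{\mathsf T}Z$ is continuous and strictly increasing on $(0,\infty)$. Its $1-\alpha$ quantile is at least $z_{1-\alpha}>0$, and $\hat c_{\mathcal G}$ converges to it.

Thus (7) has limiting probability $1-\alpha$ at $c=\hat c_{\mathcal G}$, and a smaller limit at any fixed smaller multiple. Under a strong benchmark, the condition for equivalence holds with probability tending to one. This proves the theorem.

Finally, if $d_0=0$, coverage for all $\Gamma$ is the event $\theta_a\in C_n(0;c)$, which gives the formula used in Section 4. ∎

### A.2 Proof of Proposition 1

*Step 1. The distribution of $\varphi(U)$.* Let $K(z)=\Pr\{\varphi(U)<z\}$. It equals $2\bar\Phi(c)<\alpha$ for $z\le-\eta c$, and equals $1$ for $z\ge c$. In between,
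$$
z=c(\sin\vartheta-\eta\cos\vartheta),\qquad K(z)=2\bar\Phi(c\cos\vartheta),\qquad 0\le\vartheta\le\pi/2 .
$$
Since $\eta>0$, the derivative $dz/d\vartheta$ is bounded away from zero. Also $dK/d\vartheta=2c\phi(c\cos\vartheta)\sin\vartheta$ vanishes at $\vartheta=0$.

Hence $K'$ is bounded and Lipschitz on $(-\infty,c)$, is positive on $(-\eta c,c)$, and jumps down to zero at $c$. Set $K'(c)=0$, which makes $K'$ lower semicontinuous. For some $A_1<\infty$ and all real $z$ and $\Delta$,
$$
0\le K'(z)\le A_1,\qquad K(z+\Delta)\le K(z)+K'(z)\Delta+A_1\Delta^2. \tag{8}
$$

*Step 2. A compact parametrization.* With $p=\tanh(\delta/L)$ and $\lambda=1/L$,
$$
\psi_L(\delta+N)-\psi_L(\delta)=V_{p,\lambda}(N):=\lambda^{-1}\log\{\cosh(\lambda N)+p\sinh(\lambda N)\}.
$$
Setting $V_{p,0}(N)=pN$ extends $V$ continuously to $(p,\lambda)\in[-1,1]\times[0,1]$. By continuity of $K$, the equation
$$
EK\{q-V_{p,\lambda}(N)\}=\alpha
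$$
has a solution $q$.

At any solution, $q-V_{p,\lambda}(N)$ belongs to $(-\eta c,c)$ with positive probability. Otherwise, being continuous in $N$, it would stay on one side of that interval, and the expectation would be $2\bar\Phi(c)$ or $1$. The solution $q(p,\lambda)$ is therefore unique, and hence continuous. Moreover,
$$
\tau_L(\delta)=\psi_L(\delta)+q(p,\lambda).
$$
The function $E[K'\{q-V_{p,\lambda}(N)\}e^{-2|N|}]$ is positive and, by Fatou's lemma, lower semicontinuous in $(p,\lambda)$. It thus has a positive minimum $m_0$ on the compact parameter set.

Symmetry of $N$ shows that $\tau_L$ is even. For $\delta\ge0$, convexity of $\psi_L$ gives $V_{p,\lambda}(N)\ge pN\ge-N_-$, so (4) implies $q\ge\eta$. At $\lambda=0$ we have $\Pr\{pN+\varphi(U)<c\}\ge1/2>\alpha$, so $q(p,0)<c$. By compactness, $q(p,\lambda)<c$ for all $p$ once $\lambda$ is small enough.

*Step 3. Convexity.* Fix $\delta$ and $L\ge1$. Write $\psi=\psi_L$ and $k=\psi''(\delta)\in(0,1/L]$. Since $|(\log\psi'')'|\le2$,
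$$
\psi''(\delta+N)\ge ke^{-2|N|},\qquad |\psi'(\delta+N)-\psi'(\delta)|\le k|N|e^{2|N|}. \tag{9}
$$
Put
$$
W=K'\{\tau_L(\delta)-\psi(\delta+N)\},\qquad s=E\{W\psi'(\delta+N)\}/EW .
$$
We have $W\le A_1$ and $EW\ge m_0$. With $A_2=(1+A_1/m_0)^2E(N^2e^{4|N|})$, it follows from (9) that
$$
E\{W\psi''(\delta+N)\}\ge m_0k,\qquad E\{s-\psi'(\delta+N)\}^2\le A_2k^2 .
$$
Apply (8) at $z=\tau_L(\delta)-\psi(\delta+N)$, with
$$
\begin{aligned}
\Delta&=s\varepsilon-\psi(\delta+\varepsilon+N)+\psi(\delta+N)\\
&=\varepsilon\{s-\psi'(\delta+N)\}-\tfrac12\varepsilon^2\psi''(\delta+N)+O(|\varepsilon|^3).
\end{aligned}
$$
The remainder is uniform in $N$ because $\psi'''$ is bounded. The term of order $\varepsilon$ in $E(W\Delta)$ vanishes by the choice of $s$. Therefore
$$
EK\{\tau_L(\delta)+s\varepsilon-\psi(\delta+\varepsilon+N)\}\le\alpha-\varepsilon^2k\big(\tfrac12m_0-A_1A_2k\big)+O(|\varepsilon|^3).
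$$
If $L>2A_1A_2/m_0$, the right side is below $\alpha$ for all small $\varepsilon\ne0$. Hence $\tau_L(\delta+\varepsilon)>\tau_L(\delta)+s\varepsilon$, and so
$$
\tau_L(\delta+\varepsilon)+\tau_L(\delta-\varepsilon)>2\tau_L(\delta).
$$
This holds at every $\delta$, for all sufficiently small $\varepsilon\neq0$. The continuous function $\tau_L$, minus any affine function, therefore has no local maximum. It lies below all its chords and is convex. Take $L_0$ large enough for this step and for the bound $q<c$. ∎

### A.3 Proof of Theorem 2

The function $\varphi(u)+u^2/(2c)$ is concave on $[-c,c]$. The second derivative of $u\mapsto\psi_L(\hat d/\hat s-\hat ru)$ is at most $\hat r^2/L\le1/c$. Thus the right side of (5) is concave in $t_a$.

By Proposition 1, $\mathcal R_n$ is convex and symmetric in $t_d$. It is compact because $|u|\le c$ and $\tau_L(\delta)\to\infty$ as $|\delta|\to\infty$. At $t=\hat T$ we have $u=0$ and $y=\delta$, so the bound $\tau_L-\psi_L<c$ puts $\hat T$ in its interior. By Lemma 1, simultaneous coverage is exactly the event $T\in\mathcal R_n$.

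Let $(U_n,N_n)^{\mathsf T}=\hat C^{-1}(\hat T-T)$. At $t=T$, the coordinates (3) satisfy $u=U_n$ and $y-\delta=N_n$. The coverage event is therefore
$$
V_{\hat p,\hat\lambda}(N_n)+\varphi(U_n)\ge q(\hat p,\hat\lambda),\qquad \hat p=\tanh\{d_0/(\hat sL)\},\quad\hat\lambda=1/L. \tag{10}
$$
Let $s_n,r_n,L_n,p_n,\lambda_n$ be the corresponding nonrandom quantities computed from $\Omega_n$. Since $\hat s=\hat C_{22}$ and $\hat r=\hat C_{21}/\hat C_{22}$, (6) gives $\hat s/s_n\to_p1$ and $\hat r-r_n=o_p(1+|r_n|)$. Hence $L/L_n\to_p1$. Because $\sup_z|\tanh(az)-\tanh z|\to0$ as $a\to1$, we obtain
$$
(\hat p,\hat\lambda)-(p_n,\lambda_n)\to_p0 .
$$
Every subsequence has a further subsequence on which $(p_n,\lambda_n)\to(p,\lambda)$. The variable $V_{p,\lambda}(N)+\varphi(U)$ has no finite atom, and $\Pr(|U|=c)=0$. By the continuous mapping theorem, the probability of (10) tends to $1-\alpha$ along that subsequence, and hence along the whole sequence.

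For the remaining claims, take $t\in\mathcal R_n$ and put $h=(c^2-u^2)^{1/2}$. Proposition 1 gives
$$
\psi_L(\delta)-\psi_L(y)\le h-\eta .
$$
Since $|z|-L\log2\le\psi_L(z)\le|z|$, we get $|\delta|\le|y|+h+L\log2$. The Wald ellipse contains a point with the same $t_a$ and with $|\delta|=|y|+h$. Together with $\hat T\in\mathcal R_n$, this proves part 1.

If $\tanh(|y|/L)\ge1-\eta/c$ and $|\delta|>|y|$, convexity of $\psi_L$ gives
$$
(1-\eta/c)(|\delta|-|y|)\le h-\eta\le(1-\eta/c)h ,
$$
so $|\delta|\le|y|+h$. The condition on $y$ holds for all $|u|\le c$ when
$$
|\hat d|/\hat s\ge c|\hat r|+L\operatorname{artanh}(1-\eta/c).
$$
As $\hat\Omega_{dd}=\hat s^2(1+\hat r^2)$, part 2 follows with $B=c+(L_0+c)\operatorname{artanh}(1-\eta/c)$. ∎

### A.4 Proof of Theorem 3

Both parts integrate coverage over the parameter, as in Pratt (1961).

*Part 1.* With known covariance, (10) has probability exactly $1-\alpha$. Let $I$ be a valid band contained in $C^{\rm ex}$. Let $\mathcal R'$ be the closed set of all $t$ whose identification intervals lie in $I(\Gamma)$ for every $\Gamma$. By Lemma 1, $\mathcal R'$ is contained in the set $\mathcal R$ of (5).

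Validity and exactness give $\Pr_T(T\in\mathcal R\setminus\mathcal R')=0$ for every $T$. The Gaussian density is positive, so Tonelli's theorem shows that $\mathcal R\setminus\mathcal R'$ has zero area for almost every $\hat T$. Since $\mathcal R$ is the closure of its interior and $\mathcal R'$ is closed, the two sets coincide. Hence $I$ contains $C^{\rm ex}$.

*Part 2.* Let $\gamma=\inf\mathcal G>0$. Suppose a valid band $I$ of bounded intervals has coverage $1-\alpha$ at every $(\theta,0)$. Put $J=\bigcap_{\Gamma\in\mathcal G}I(\Gamma)$, with right endpoint $\bar J$ when it is nonempty. Then $\Pr_{\theta,0}(\theta\in J)=1-\alpha$.

For $d>0$, the parameters $(\theta,d)$ and $(\theta,-d)$ have the same coverage event, and that event implies $[\theta-\gamma d,\theta+\gamma d]\subseteq J$. The equal mixture of their laws has density $e^{-\delta^2/2}\cosh(\delta N)$ relative to the law at $(\theta,0)$. Here $\delta$ is a fixed multiple of $d$, and $N$ is standard normal under $(\theta,0)$.

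The total variation distance between the mixture and that law is $O(d^2)$, uniformly in $\theta$. Validity at $(\theta,\pm d)$ therefore gives
$$
\Pr\nolimits_{\theta,0}(\theta\in J,\ \theta>\bar J-\gamma d)=O(d^2).
$$
Integrate over $|\theta|\le R$, divide by $d$, and let $d\downarrow0$. Write $p_\theta$ for the density of $\hat T$ at $(\theta,0)$. Tonelli's theorem and Fatou's lemma give
$$
\gamma\int1\{J(z)\text{ has interior},\ |\bar J(z)|<R\}\,p_{\bar J(z)}(z)\,dz=0 .
$$
Since $R$ is arbitrary, $J$ has zero length almost everywhere. Then $\int\Pr_{\theta,0}(\theta\in J)\,d\theta=0$, a contradiction. ∎

### A.5 Proof of Theorem 4

We use Theorem 1.1 of Raič (2019). If $\xi_g$ are independent centred vectors in $\mathbb R^k$ with total covariance $I_k$, and $Z\sim\mathcal N(0,I_k)$, then for every measurable convex set $D$,
$$
\Big|\Pr\Big(\sum_g\xi_g\in D\Big)-\Pr(Z\in D)\Big|\le(42k^{1/4}+16)\sum_gE\|\xi_g\|^3 .
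$$
For $k\le2$ the constant is at most $66$.

*Reductions.* Write $c=c_\alpha$ and $S=\sum_g\xi_g=T-\hat T$. Let $\Xi$ have rows $\xi_g^{\mathsf T}$. Then $\check\sigma(w)=\|(\Xi+M)w\|$ for a nonrandom $G\times2$ matrix $M$. If $P$ is the orthogonal projection onto the columns of $M$, then
$$
\tilde\sigma(w):=\|(I-P)\Xi w\|\le\check\sigma(w).
$$
As in (7), it suffices to show, for any fixed closed half-plane, that with probability at least $1-\alpha$,
$$
w^{\mathsf T}S\le c\tilde\sigma(w)+\kappa_\alpha b(w)\quad\text{for all }w\text{ in the half-plane}. \tag{11}
$$

We may assume that $\operatorname{Cov}(S)$ is nonsingular. Otherwise append an independent row $\varepsilon Z$ to $\Xi$ and a zero row to $M$, and replace $b(w)$ by $b(w)+\sqrt3\,\varepsilon\|w\|$. A strict violation of (11) persists for all small $\varepsilon$, so Fatou's lemma recovers the claim.

After a linear change of variables, $\operatorname{Cov}(S)=I_2$. Let $\ell=\max_{\|w\|=1}b(w)$. The seminorm $b$ is the support function of a symmetric compact convex set. Taking a point of that set farthest from the origin gives a unit vector $e$ with $b(w)\ge\ell|w^{\mathsf T}e|$ for all $w$.

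*Step 1. A studentized approximation.* Let the dimension be one or two, and suppose $\ell\le1/4$. Let $\mathcal A$ be a nonempty set of unit vectors and $\omega\ge0$ a function on it. We claim that, with $A=3400+80c$,
$$
\Pr\{\exists w\in\mathcal A:\ w^{\mathsf T}S>c\tilde\sigma(w)+\omega(w)\}\le\Pr\{\exists w\in\mathcal A:\ w^{\mathsf T}Z>c+\omega(w)\}+A\ell .
$$
Assumption 3, with the Jensen and Cauchy–Schwarz inequalities, gives
$$
\Sigma_g:=\operatorname{Cov}(\xi_g)\preceq\ell^2I,\qquad\sum_gE\|\xi_g\|^4\le4\ell^2,\qquad\sum_gE\|\xi_g\|^3\le3\ell .
$$
For independent random signs, $E\|\sum_g\pm\Sigma_g\|_F^2\le2\ell^2$. Some choice of signs therefore splits the districts into two groups, each with total covariance at least $I/4$.

Let $\Xi_i$ be $\Xi$ with the rows outside group $i$ set to zero, and put
$$
\Delta_i=\|\Xi_i^{\mathsf T}\Xi_i-E\,\Xi_i^{\mathsf T}\Xi_i\|_F+2\|P\Xi_i\|_F^2 .
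$$
Since $\operatorname{tr}P\le2$, we have $E\Delta_i\le2\ell+8\ell^2\le4\ell$. For unit $w$, $\tilde\sigma(w)^2\ge1-\Delta_1-\Delta_2$, and so $\tilde\sigma(w)\ge1-2\max_i\Delta_i$.

Define the convex function $F(z)=\sup_{w\in\mathcal A}\{w^{\mathsf T}z-\omega(w)\}$. The event on the left of the claim implies that either $F(S)>c$, or $c-2c\Delta_i<F(S)\le c$ for some $i$. Raič's bound gives $\Pr\{F(S)>c\}\le\Pr\{F(Z)>c\}+198\ell$.

If $c-\varepsilon<F(z)\le c$, a move of length $\sqrt2\,\varepsilon$ in one of at most four coordinate directions takes $z$ out of the convex set $\{F\le c\}$. For each direction, the points with this property occupy length at most $\sqrt2\,\varepsilon$ on every parallel line. Any Gaussian law with covariance at least $I/4$ thus gives the layer probability at most $5\varepsilon$.

Condition on group $i$, which fixes $\Delta_i$. Apply Raič's bound to the other group and to the two convex sets bounding the layer. Standardizing a group multiplies its third moments by at most $8$. The two layer probabilities therefore sum to at most
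$$
2\cdot5\cdot2c\cdot4\ell+2\cdot66\cdot8\cdot3\ell=(80c+3168)\ell .
$$
This proves the claim.

Now define the positive constants
$$
\begin{gathered}
\gamma_0=\frac{c}{2\pi}e^{-(c+1)^2/2},\qquad \zeta=\frac{\alpha-2\bar\Phi(c)}2,\qquad \ell_0=\frac{\min(\gamma_0,\zeta)}{A},\\
\kappa_\alpha=\frac1{\ell_0}\max\Big\{3\Big(\frac2\alpha\Big)^{1/2},\ \frac{1+c}{\zeta}\Big\}.
\end{gathered}\tag{12}
$$

*Step 2. The case $\ell\le\ell_0$.* Let $\mathcal A$ be the unit half circle in the given half-plane. Changing the sign of $e$ if necessary, we have $e\in\mathcal A$. Take $\omega(w)=t|w^{\mathsf T}e|$, where $t=A\ell/\gamma_0\le1$.

The set $D=\{z:\max_{w\in\mathcal A}w^{\mathsf T}z\le c\}$ has Gaussian measure $1-\alpha$. The half circle contains a quarter circle with endpoint $e$. Consider the points $cw+se$, with $w$ in the interior of that arc and $0<s\le t$. They lie outside $D$ but inside $\{F\le c\}$. They fill an area $ct$ within distance $c+1$ of the origin.

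It follows that $\Pr\{F(Z)>c\}\le\alpha-\gamma_0t=\alpha-A\ell$. Since $\omega(w)\le(A/\gamma_0)b(w)\le\kappa_\alpha b(w)$, Step 1 yields (11).

*Step 3. The case $\ell>\ell_0$.* Let $e'$ be a unit vector orthogonal to $e$, and write $w=w_1e+w_2e'$. Then
$$
|w_1|\le b(w)/\ell_0,\qquad |w_2|\,b(e')\le b(w)+|w_1|\ell\le2b(w).
$$
If $b(e')>\ell_0$, then $\|w\|\le3b(w)/\ell_0$. Chebyshev's inequality gives $\|S\|\le(2/\alpha)^{1/2}$ with probability at least $1-\alpha$, and (11) follows.

If $b(e')\le\ell_0$, Step 1 in dimension one gives $|e'^{\mathsf T}S|\le c\tilde\sigma(e')$, except with probability at most $2\bar\Phi(c)+\zeta$. Markov's inequality gives $|e^{\mathsf T}S|+c\tilde\sigma(e)\le(1+c)/\zeta$, except with probability at most $\zeta$. These two bounds sum to $\alpha$. When both inequalities hold, the triangle inequality for $\tilde\sigma$ gives
$$
w^{\mathsf T}S\le c\tilde\sigma(w)+|w_1|\{c\tilde\sigma(e)+|e^{\mathsf T}S|\}\le c\tilde\sigma(w)+\kappa_\alpha b(w).
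$$

*Step 4. Poisson counts.* Write each $Y_j$ as a sum of $R$ independent Poisson variables with mean $\mu_j/R$. Treat each summand as a district, with $\tilde\mu=0$. Assumption 3 holds with
$$
b_R(w)=\big(1+3\max_j\mu_j/R\big)^{1/2}\max_j|w^{\mathsf T}v_j| .
$$
As $R\to\infty$, all summands lie in $\{0,1\}$ with probability tending to one, and then $\check\sigma(w)^2=\sum_j(w^{\mathsf T}v_j)^2Y_j$. With this variance, the events of violating the margin that uses $b_R$ increase to the corresponding event for $b$. Its probability is therefore at most $\alpha$. ∎

## References

Austern, M. & Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.

Bei, X. (2024). Inference on union bounds with applications to DiD, RDD, bunching, and structural counterfactuals. Working paper.

Best, N. G., Ickstadt, K. & Wolpert, R. L. (2000). Spatial Poisson regression for health and exposure data measured at disparate resolutions. *J. Am. Statist. Assoc.* **95**, 1076–1088.

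Cinelli, C. & Hazlett, C. (2020). Making sense of sensitivity: extending omitted variable bias. *J. R. Statist. Soc. B* **82**, 39–67.

Derumigny, A., Girard, L. & Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.

Hirano, K. & Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* **80**, 1769–1790.

Hochberg, Y. & Quade, D. (1975). One-sided simultaneous confidence bounds on regression surfaces with intercepts. *J. Am. Statist. Assoc.* **70**, 889–891.

Imbens, G. W. & Manski, C. F. (2004). Confidence intervals for partially identified parameters. *Econometrica* **72**, 1845–1857.

Kim, D. (2026). Testing sign agreement. arXiv:2608.10294.

Masten, M. A. & Poirier, A. (2020). Inference on breakdown frontiers. *Quant. Econ.* **11**, 41–111.

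Miller, D. L., Molinari, F. & Stoye, J. (2024). Testing sign congruence between two parameters. arXiv:2405.11759.

Ming, J., Ramdas, A., Shen, Y., Wang, R. & Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Pan, S. (2026). Identifiability and partial identification under spatial confounding in additive risk models. arXiv:2611.16994.

Pratt, J. W. (1961). Length of confidence intervals. *J. Am. Statist. Assoc.* **56**, 549–567.

Raič, M. (2019). A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli* **25**, 2824–2853.

Ramdas, A. & Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

Romano, J. P. & Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* **28**, 756–778.

Russek-Cohen, E. & Simon, R. M. (1993). Qualitative interactions in multifactor studies. *Biometrics* **49**, 467–477.

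Ye, T., Keele, L., Hasegawa, R. & Small, D. S. (2024). A negative correlation strategy for bracketing in difference-in-differences. *J. Am. Statist. Assoc.* **119**, 2256–2268.
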